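# SPATIAL AGGREGATION OF ARBITRARY DENSITY ESTIMATES WITH LEADING CONSTANT ONE

Claude

*Autonomous unpublished manuscript*

This paper solves the pointwise aggregation problem for the Kullback–Leibler loss. We are given $M$ densities and $n$ independent observations, ordered by their distance from a point of interest. The laws of the first $N$ observations are within squared Hellinger distance $1/N$ of the target law. The number $N$ is unknown and the other laws are arbitrary. We construct a mixture of the given densities whose risk exceeds the smallest of their risks by at most $C\log(eMn/N)/N$. The constant $C$ is absolute, and neither a correct model nor bounded likelihood ratios are required. For large $Mn/N$, no procedure which is rate optimal for i.i.d. data has a remainder of smaller order. If only the sum of the first $N$ squared Hellinger distances is bounded, the price for adaptation grows from $\log(n/N)$ to $\log^2(n/N)/\log\log(n/N)$, and this order is sharp for $N\ge\log n$. Applications are given to one-parameter exponential families, to classification and to prediction under unknown drift.

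**1. Introduction.** We consider the problem of estimating the law of a response at one point of the design space by mixing a given family of "weak" estimates. Only the observations near the point are informative, and we do not know how many of them there are. We show that the best weak estimate can nevertheless be matched with leading constant one and an optimal additive remainder.

For identically distributed observations the answer is classical. Catoni [5] and Yang [23] showed that $M$ arbitrary densities can be mixed so that the Kullback–Leibler risk exceeds the best of the $M$ risks by at most $n^{-1}\log M$. Selecting one of the densities cannot achieve this; see Juditsky, Rigollet and Tsybakov [10]. Optimal rates of aggregation were introduced by Tsybakov [21]. Deviation bounds are studied by Audibert [1], van der Hoeven, Zhivotovskiy and Cesa-Bianchi [22] and Compton et al. [6].

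The pointwise theory has taken another route. Lepski's method [11, 12] and its descendants [7, 20] compare estimates of a real parameter and lose a logarithmic factor, which cannot be avoided [4, 11]. Belomestny and Spokoiny [3] asked for a pointwise counterpart of aggregation. Their stagewise procedure mixes local likelihood estimates in a one-parameter exponential family, and its risk is within a logarithmic factor of the risk of the best estimate with "small modeling bias." The constants depend on the ratio of the largest to the smallest Fisher information.

The same problem arises in learning under unknown drift; see Mazzetto and Upfal [14]. For arbitrary bounded predictors and the quadratic loss, Han, Huang and Wang [8] obtain either constant one with a remainder of order $N^{-1/2}$, or a fast remainder with a larger constant. Adaptive regret bounds [9] control the cumulative loss of a changing sequence of predictors, not the risk of one final estimate. We know of no pointwise result which has the three features of the Catoni–Yang theorem: arbitrary candidates, constant one and a remainder of order $1/N$ up to a logarithm. The obstacle is that pointwise methods rest on a triangle inequality. This loses the leading constant, and the Kullback–Leibler divergence $\mathcal K$ has no such inequality in general.

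Our main result has all three features. Let $q_1,\dots,q_M$ be any densities and $P$ any law. Suppose that the $N$ nearest observations have laws within squared Hellinger distance $1/N$ of $P$. Then our estimate $\widehat q$, which does not use $N$, satisfies

$$
\mathbf E\,\mathcal K(P,\widehat q)\le\min_j\mathcal K(P,q_j)+C\,\frac{\log M+\log(en/N)}{N}.\tag{1.1}
$$

Thus the price for the choice among the densities and the price for the unknown window are added. Once the best risk is large compared with the remainder, adaptation is free even at the level of the constant. Theorem 4.3 gives (1.1) for all moments and general priors, and Theorem 4.6 gives matching lower bounds.

The algorithm can be outlined as follows. We divide the observations into shells of geometrically growing size. An outward sweep produces a pilot estimate $\bar q_k$ from the first $k$ shells. An inward sweep then starts at the outermost shell and updates

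$$
\widehat q_k=\gamma_k\,\bar q_k+(1-\gamma_k)\,\widehat q_{k+1}.
$$

This is the recursion of [3], run in the opposite direction. The weight $\gamma_k$ is a lower confidence bound for the best mixing weight, computed from fresh observations in shell $k$. By convexity, a step which stops short of the best weight cannot increase the risk. So the shells inside the ideal window do almost no harm, while the last shell of that window repairs whatever the distant observations have done. Convexity thereby replaces the triangle inequality.

Several ingredients are borrowed. The pilot uses Newton's recursion [16], known in online learning as Soft-Bayes [17], and its analysis follows the shifted-loss argument of [22]. Smoothing a dictionary by the mean of nearly optimal candidates is taken from [6]. Our use of the first-order condition for the best mixture goes back to Li [13], and Lemma 2.1 is in the spirit of Baraud, Birgé and Sart [2]. Asymmetric guarantees against an incumbent and a challenger appear in online learning [19]. The lower bounds use a missing mass construction as in [15].

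The method has limitations. It splits the sample, unlike that of [3], and it is tuned to the power of the loss. Its remainder is that of local constant modeling, so it does not exploit higher-order smoothness in the design variable. We have not optimized the constants and offer no numerical study.

Section 2 introduces the model and two exponential bounds. Section 3 describes the method. Section 4 contains the "oracle" result and the lower bounds, and Section 5 the applications. The proof of the main theorem is completed in the Appendix.

**2. Local modeling with arbitrary densities.** Let $Y_1,\dots,Y_n$ be independent observations in a measurable space, with laws $P_1,\dots,P_n$, and let $P$ be the target law. These laws have densities $p_1,\dots,p_n,p$ with respect to a $\sigma$-finite measure $\mu$.

EXAMPLE 2.1 (*Regression*). The design points $X_i$ are numbered by increasing distance from a point $x$. Here $P_i$ is the law of the response at $X_i$, and $P$ is its law at $x$.

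EXAMPLE 2.2 (*Drift*). $Y_i$ is the observation made $i$ periods ago, and $P$ is the present law.

By a *density* we mean a measurable function $q\ge0$ with $\int q\,d\mu\le1$. We write $Pv=\int v\,dP$ and

$$
\mathcal K(P,q)=\int p\log(p/q)\,d\mu\in[0,\infty],\qquad H^2(P,Q)=\int(\sqrt p-\sqrt q)^2\,d\mu .
$$

The function $q\mapsto\mathcal K(P,q)$ is convex. We also write $\|\xi\|_r=(\mathbf E|\xi|^r)^{1/r}$. The letter $C$ denotes absolute constants unless stated otherwise.

A *dictionary* is a jointly measurable family $(q_\theta,\theta\in\Theta)$ of finite-valued densities, together with a probability measure $\pi$ on $\Theta$. We suppose that $\int q_\theta(y)\pi(d\theta)>0$ for every $y$. This is only a convention. Where the integral vanishes we set all likelihood ratios to one, and this set is $P$-null unless our bounds are trivial.

2.1. *"Small modeling bias" conditions.* Define

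$$
\Delta_m=\sum_{i\le m}H^2(P,P_i),\qquad L_N=\log(en/N).
$$

For $r\ge1$ and an integer $N\le n$ we consider three conditions.

(B1) $\Delta_m\le rm/N$ for all $m\le N$.

(B2) For some $R\ge1$, we have $q_\theta\le Rq_{\theta'}$ for all $\theta,\theta'$, and $\Delta_N\le rL_N/(3\sqrt R)$.

(B3) $\Delta_N\le r$.

None of them restricts the laws $P_i$ with $i>N$. Condition (B1) is the main one. It holds if $H^2(P,P_i)\le r/N$ for $i\le N$, which is the usual balance of squared bias and variance. It allows the laws to have different supports. The modeling bias of [3] is

$$
\Delta^{(2)}_N=\sum_{i\le N}\log\int p_i^2/p\,d\mu ,
$$

and it is treated in Corollary 4.4.

2.2. *Exponential bounds for the likelihood ratio.* The modeling bias enters only through the following inequality.

LEMMA 2.1. *If $0\le v\le V$, then $Qv\le\exp\{(Pv^2-1)/2+(1+V)H^2(P,Q)\}$.*

PROOF. With $w=v-1$,

$$
Qw-Pw=2\int w\sqrt p(\sqrt q-\sqrt p)\,d\mu+\int w(\sqrt q-\sqrt p)^2d\mu\le\tfrac12Pw^2+(2+V-1)H^2(P,Q).
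$$

Now use $Pw+Pw^2/2=(Pv^2-1)/2$ and $1+x\le e^x$. □

A *block* is a set $I$ of indices. Its *bias* is $\Delta=\sum_{i\in I}H^2(P,P_i)$.

THEOREM 2.2. *Let $I$ be a block with bias $\Delta$. Let $V\ge1$ and $B=\max(1,\log V)$.*

(i) *Let $u_i$, $i\in I$, be functions with values in $[0,V]$ and $P\log u_i>-\infty$. The function $u_i$ may depend on the $Y_j$ with $j\in I$, $j<i$. For every $t>0$, with probability at least $1-e^{-t}$,*

$$
\sum_{i\in I}P\log u_i\le2\sum_{i\in I}\log\frac{1+u_i(Y_i)}2+40B(3\Delta+t).
$$

(ii) *Let $u$ be a fixed function with values in $[0,V]$ and $Pu\le1$. For $0<\lambda\le1/2$,*

$$
\mathbf P\Big(\sum_{i\in I}\log\frac{1+u(Y_i)}2>z\Big)\le\exp\{-\lambda z+(1+V^\lambda)\Delta\}.
$$

PROOF. (i) For $0<u\le V$, put $x=\frac12\log u$ and $\xi=\log\frac{1+u}2=x+\log\cosh x$. We have $|\xi|\le\min(2|x|,B)$ and $\log\cosh x\ge\frac25\min(x^2,|x|)$. Hence $\xi^2\le10B\log\cosh x$. Take $\lambda=1/(20B)$ and $v=e^{-\lambda\xi}$. Since $e^y\le1+y+y^2$ for $y\le1$,

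$$
(v^2-1)/2\le-\lambda\xi+2\lambda^2\xi^2\le-\lambda x .
$$

Moreover, $v\le2$, also when $u=0$. Lemma 2.1 therefore gives

$$
P_i\Big(\frac{1+u_i}2\Big)^{-\lambda}\le\exp\Big\{-\frac\lambda2P\log u_i+3H^2(P,P_i)\Big\}.
$$

By successive conditioning, the variable

$$
\exp\Big\{\lambda\sum_{i\in I}\Big(\frac12P\log u_i-\log\frac{1+u_i(Y_i)}2\Big)\Big\}
$$

has expectation at most $e^{3\Delta}$. Markov's inequality yields the claim.

(ii) The function $v=((1+u)/2)^\lambda$ satisfies $v\le V^\lambda$, and $Pv^2\le1$ by Jensen's inequality. Apply Lemma 2.1, independence and Markov's inequality. □

**3. Description of the method.** The procedure is built from two operations. Each uses one block of observations.

3.1. *Mixing step.* Let $a$ be the current estimate and $b>0$ a competitor. Fix a block $I$, a floor $\varepsilon\in(0,1)$ and a critical value $\mathfrak z>0$. For $\gamma\in[\varepsilon,1]$ put

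$$
q_\gamma=(1-\gamma)a+\gamma b,\qquad\Phi(\gamma)=\sum_{i\in I}\log\frac{1+b(Y_i)/q_\gamma(Y_i)}2 .
$$

A large value of $\Phi(\gamma)$ indicates that $b$ should receive more weight than $\gamma$. The function $\Phi$ is continuous and convex, and $\Phi(1)=0$. Hence $\{\Phi\le\mathfrak z\}$ is an interval $[\widehat\gamma,1]$ with $\varepsilon\le\widehat\gamma<1$. We define

$$
T_I(a,b)=q_{\widehat\gamma}.
$$

3.2. *Pilot step.* Given densities $(q_\theta)$ and a block $I$, put

$$
g=\int q_\theta\,\pi(d\theta),\qquad q'_\theta=\tfrac78q_\theta+\tfrac18g .
$$

Start with $\nu=\pi$. For $i\in I$ in increasing order, set $\phi_i=\int q'_\theta\,\nu(d\theta)$ and then replace $\nu(d\theta)$ by

$$
\frac12\Big(1+\frac{q'_\theta(Y_i)}{\phi_i(Y_i)}\Big)\nu(d\theta).
$$

This is again a probability measure. The *pilot* is the average of the $\phi_i$, $i\in I$.

3.3. *Stagewise aggregation procedure.* Let $N_k=3(2^k-1)$, and let $K$ be the largest integer with $N_K\le n$. Shell $k$ consists of the indices $N_{k-1}<i\le N_k$. Divide it into three blocks $I_k,I_k',I_k''$ of size $m_k=2^{k-1}$. Put $\ell_k=K-k+1$. Mixing steps in shell $k$ use the parameters

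$$
\varepsilon_k=8^{-\ell_k},\qquad\mathfrak z_k=24r\ell_k.\tag{3.1}
$$

1. *Initialization*: $q_\theta^{(0)}=q_\theta$.
2. *Outward sweep*: For $k=1,\dots,K$, compute the pilot $\bar q_k$ from $(q^{(k-1)}_\theta)$ and the block $I_k$. Then set $q_\theta^{(k)}=T_{I_k'}(q_\theta^{(k-1)},\bar q_k)$ for every $\theta$.
3. *Inward sweep*: Set $\widehat q_{K+1}=\bar q_K$. For $k=K,\dots,1$, set $\widehat q_k=T_{I_k''}(\widehat q_{k+1},\bar q_k)$.

The final estimate is $\widehat q=\widehat q_1$. If $n<3$, we take $\widehat q=\int q_\theta\pi(d\theta)$.

The estimate is a mixture of the original $q_\theta$, with weights that depend only on likelihood ratios. For a dictionary of size $M$, the outward sweep needs $M$ one-dimensional searches per shell. Its purpose is to pull the poor members of the dictionary toward the pilot without damaging the good ones. This makes the smoothing by $g$ in the next pilot step harmless.

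**4. Theoretical properties of the method.** We first study the two operations with nonrandom inputs. In Section 4.1, the block has size $m$ and bias $\Delta$, and $B=\max(1,\log V)$. We repeatedly use the following fact. If $\xi\ge0$ and $\mathbf P(\xi>c_1+c_2t)\le e^{-t}$ for all $t>0$, then $\|\xi\|_\rho\le c_1+c_2\rho$ for $\rho\ge1$.

4.1. *"Accuracy" and "stability" of one step.* The mixing step nearly matches the competitor, however poor the current estimate is. It also rarely spoils the current estimate.

THEOREM 4.1. *Suppose that $\mathcal K(P,b)<\infty$ and that $b/q_\gamma\le V$ for all $\gamma\in[\varepsilon,1]$, which is always true for $V=1/\varepsilon$. Let $q=T_I(a,b)$.*

(i) *The variable $Z=(\mathcal K(P,q)-\mathcal K(P,b))_+$ satisfies $\|Z\|_\rho\le\{2\mathfrak z+40B(3\Delta+\rho)\}/m$ for $\rho\ge1$.*

(ii) *There is an event $\Omega$ with $\mathbf P(\Omega)\le\exp\{-\lambda\mathfrak z+(1+V^\lambda)\Delta\}$ for all $0<\lambda\le1/2$, outside of which*

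$$
\mathcal K(P,q)\le\max\{\mathcal K(P,a),\,(1-\varepsilon)\mathcal K(P,a)+\varepsilon\mathcal K(P,b)\}.
$$

PROOF. (i) Fix $t>0$. Let $J$ be the set of $\gamma\in[\varepsilon,1]$ for which

$$
mP\log(b/q_\gamma)=m\{\mathcal K(P,q_\gamma)-\mathcal K(P,b)\}>2\mathfrak z+40B(3\Delta+t).
$$

For $\gamma\in J$, Theorem 2.2(i) with $u_i=b/q_\gamma$ gives

$$
\mathbf P(\widehat\gamma\le\gamma)=\mathbf P(\Phi(\gamma)\le\mathfrak z)\le e^{-t}.
$$

These events increase with $\gamma$, and their union over $J$ contains $\{\widehat\gamma\in J\}$. Hence $\mathbf P(\widehat\gamma\in J)\le e^{-t}$, and the moment bound follows.

(ii) By bounded convergence, $\gamma\mapsto P(b/q_\gamma)$ is continuous on $[\varepsilon,1]$. It equals one at $\gamma=1$. Let $\gamma^\circ$ be the smallest $\gamma\in[\varepsilon,1]$ with $P(b/q_\gamma)\le1$, and put

$$
\Omega=\{\widehat\gamma>\gamma^\circ\}=\{\Phi(\gamma^\circ)>\mathfrak z\}.
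$$

Theorem 2.2(ii) bounds its probability.

Suppose now that $\widehat\gamma\le\gamma^\circ$. If $\widehat\gamma=\varepsilon$, the claim follows from convexity. Otherwise $P(b/q)\ge1$, by the definition of $\gamma^\circ$ and continuity. Since $(1-\widehat\gamma)P(a/q)+\widehat\gamma P(b/q)=1$ and $\widehat\gamma<1$, we obtain $P(a/q)\le1$. Jensen's inequality gives $P\log(a/q)\le0$, that is, $\mathcal K(P,q)\le\mathcal K(P,a)$. □

For $S\subseteq\Theta$ with $\pi(S)>0$, write $\Lambda=\log(1/\pi(S))$ and $\pi_S=\pi(\cdot\,|S)$.

THEOREM 4.2. *Suppose that $\mathcal K(P,g)<\infty$. Let $V=8/\pi(S)$, or let $V=\min(R,8/\pi(S))$ if all ratios $q_\theta/q_{\theta'}$ are at most $R$. Then the pilot $\bar q$ satisfies*

$$
\mathcal K(P,\bar q)\le\tfrac78\int\mathcal K(P,q_\theta)\,\pi_S(d\theta)+\tfrac18\mathcal K(P,g)+W,
$$

*where $W\ge0$ and $\|W\|_r\le\{2\Lambda+40B(3\Delta+r)\}/m$.*

PROOF. Define $q_S=\exp\int\log q'_\theta\,\pi_S(d\theta)$ and $u_i=q_S/\phi_i$. We have $g/8\le q_S\le g/\pi(S)$ and $\phi_i\ge g/8$. Thus $u_i\le V$, and the divergences of $q_S$ and $\phi_i$ are finite.

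The final measure $\nu$ gives mass at most one to $S$. Apply Jensen's inequality, first to the logarithm and then to the convex function $x\mapsto\log(1+e^x)$. This gives

$$
\Lambda\ge\log\int\prod_{i\in I}\frac{1+q'_\theta(Y_i)/\phi_i(Y_i)}2\,\pi_S(d\theta)\ge\sum_{i\in I}\log\frac{1+u_i(Y_i)}2 .
$$

By convexity and Theorem 2.2(i), with probability at least $1-e^{-t}$,

$$
\mathcal K(P,\bar q)-\mathcal K(P,q_S)\le\frac1m\sum_{i\in I}P\log u_i\le\frac{2\Lambda+40B(3\Delta+t)}m .
$$

Finally, $\mathcal K(P,q_S)=\int\mathcal K(P,q'_\theta)\pi_S(d\theta)$ by Fubini's theorem. One more use of convexity completes the proof. □

4.2. *"Oracle" results.* We now state the main result. Its proof is given in the Appendix.

THEOREM 4.3. *Let $r\ge1$ and $1\le N\le n$. Let $S\subseteq\Theta$ be a measurable set with $\pi(S)>0$ and $\kappa=\sup_{\theta\in S}\mathcal K(P,q_\theta)<\infty$.*

(i) *Under* (B1) *or* (B2), *the procedure with parameters* (3.1) *satisfies*

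$$
\big\|(\mathcal K(P,\widehat q)-\kappa)_+\big\|_r\le Cr\,\frac{\log(1/\pi(S))+L_N}{N}.\tag{4.1}
$$

(ii) *Under* (B3), *the procedure with $\mathfrak z_k=24r\ell_k^2/\log_2(\ell_k+1)$ satisfies* (4.1) *with $L_N^2/\log(eL_N)$ in place of $L_N$.*

The procedure does not use $N$ or $S$, so the bound holds for all admissible pairs at once. The uniform prior on $M$ densities and $r=1$ give (1.1). For $r=\log(1/\delta)\ge1$, Markov's inequality shows that the excess risk is at most $e$ times the right-hand side of (4.1) with probability at least $1-\delta$.

The result extends to the modeling bias of [3] by the change of measure used there.

COROLLARY 4.4. *Use the parameters* (3.1), *and let $S$ and $\kappa$ be as in Theorem* 4.3. *For every $N\le n$,*

$$
\mathbf E(\mathcal K(P,\widehat q)-\kappa)_+^{r/2}\le e^{\Delta_N^{(2)}/2}\Big(Cr\,\frac{\log(1/\pi(S))+L_N}N\Big)^{r/2}.
$$

PROOF. Replace $P_1,\dots,P_N$ by $P$ and keep the other laws. Then (B1) holds. If $\Delta_N^{(2)}<\infty$, the density of the original joint law with respect to the new one has second moment $\exp\Delta^{(2)}_N$. Apply the Cauchy–Schwarz inequality and (4.1). □

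Next we let the dictionary consist of estimates.

COROLLARY 4.5. *Fix an integer $h\ge2$ and reserve $Y_h,Y_{2h},\dots$ for aggregation, with $r=1$. Let $\widetilde q_j$ be arbitrary density estimates built from the other observations, with prior weights $\pi_j$. If $N\ge h$ and the full sample satisfies* (B1) *with $r=1$, then*

$$
\mathbf E\,\mathcal K(P,\widehat q)\le\inf_j\Big\{\mathbf E\,\mathcal K(P,\widetilde q_j)+Ch\,\frac{\log(1/\pi_j)+L_N}N\Big\}.
$$

PROOF. The reserved sample satisfies (B1) with $\lfloor N/h\rfloor\ge N/(2h)$ in place of $N$. Condition on the other observations and apply (4.1) with $S=\{j\}$. □

REMARK 4.1. The infimum runs over all weak estimates, including those with large modeling bias. For example, take any estimator designed for i.i.d. data and apply it to the $j$ nearest training observations, $j=1,2,\dots$, with uniform prior weights. Whenever the best of these risks is of larger order than $h\log(en)/N$, the aggregate attains it up to a factor $1+o(1)$.

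4.3. *Lower bounds.* Both parts of Theorem 4.3 are sharp, even when the target belongs to the dictionary. By convexity of the loss, it suffices to consider nonrandomized estimates. We use the elementary bound

$$
\mathcal K(P,q)\ge\eta\log\frac{\eta}{e\,q(j)}\qquad\text{for }P=(1-\eta)\delta_0+\eta\delta_j,\tag{4.2}
$$

which follows from $q(0)\le1$ and $(1-\eta)\log(1-\eta)\ge-\eta$.

THEOREM 4.6. (i) *Let $1\le r\le N\le n$ and $M\ge1$. There are densities $q_0,\dots,q_M$ with the following property. Suppose that an estimate has $\|\mathcal K(q_0,\widehat q)\|_r\le R_0$ when all observations follow $q_0$. Then for some $j$, when the first $N$ observations follow $q_j$ and the others follow $q_0$,*

$$
\|\mathcal K(q_j,\widehat q)\|_r\ge\frac r{2eN}\log\frac{rM}{2eNR_0}.
$$

(ii) *Let $A>0$, and suppose that $L=\log(n/(2eAN))$ satisfies $e\le L\le N\le n$. There are two densities $q_0,q_1$ with the following property. Suppose that an estimate has $\mathbf E\,\mathcal K(q_0,\widehat q)\le A/n$ whenever $\sum_{i\le n}H^2(q_0,P_i)\le1$. Then, when the first $N$ observations follow $q_1$ and the others follow $q_0$,*

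$$
\mathbf E\,\mathcal K(q_1,\widehat q)\ge\frac{L^2}{4N\log L}.
$$

PROOF. (i) On $\{0,\dots,M\}$ take $q_0=\delta_0$ and $q_j=(1-\eta)\delta_0+\eta\delta_j$, with $\eta=r/(2N)$. Let $q^0$ be the value of the estimate when all observations are zero. Then

$$
\sum_{j\ge1}q^0(j)\le-\log q^0(0)\le R_0,
$$

so $q^0(j)\le R_0/M$ for some $j$. Under the corresponding alternative, all observations are zero with probability $(1-\eta)^N\ge e^{-r}$. Now apply (4.2).

(ii) Put $t=L/\log L$, so that $1\le t\le L$, and put $\eta=t/(2N)$. Take $q_0=\delta_0$, and let $q_1$ be the Bernoulli law with parameter $\eta$. Let $\mathbf P_1$ be the joint law in the statement. Define $\mathbf P_0$ in the same way with parameter $1/(2N)$ in place of $\eta$.

Under $\mathbf P_0$ we have $\sum_iH^2(q_0,P_i)\le1$. Therefore $\mathbf E_0\widehat q(1)\le\mathbf E_0\mathcal K(q_0,\widehat q)\le A/n$. Also, $\mathcal K(\mathbf P_1,\mathbf P_0)\le N\eta\log t\le L/2$. The variational inequality for the divergence gives

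$$
\mathbf E_1\log\widehat q(1)\le\log\mathbf E_0\widehat q(1)+\mathcal K(\mathbf P_1,\mathbf P_0)\le\log(A/n)+L/2 .
$$

By (4.2), the risk under $\mathbf P_1$ is at least $\eta\{\log(\eta n/(eA))-L/2\}\ge\eta L/2$. □

REMARK 4.2. A procedure which attains the global rate has $R_0\le Ar\log(eM)/n$ for a constant $A$. Part (i) then gives the lower bound $r\log(Mn/N)/(4eN)$ as soon as $Mn/N$ exceeds a constant depending on $A$. This matches (4.1) in all four parameters $M,n,N,r$. Mixing is essential: for $M\ge2$, every rule which selects one of the $q_j$ has infinite risk in this example.

REMARK 4.3. Condition (B3) and the condition of [3] both bound a sum of divergences. By Corollary 4.4 the latter leads to a single logarithm, and by part (ii) the former cannot. So the choice of divergence in the "small modeling bias" condition determines the order of the price for adaptation.

**5. Applications.** In Sections 5.1 and 5.2 we aggregate with the even-numbered observations. The weak estimate $\widetilde q_j$, $j\ge0$, uses the first $n_j=\lceil2^{-j}\lceil n/2\rceil\rceil$ odd-numbered observations, and $\pi_j=2^{-j-1}$. Given $2\le N\le n$, the smallest $j$ with $n_j\le N/2$ satisfies

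$$
n_j\ge N/4,\qquad\log(1/\pi_j)\le CL_N.\tag{5.1}
$$

5.1. *Exponential families without a condition on the Fisher information.* Let $p_\theta(y)=\exp\{\theta y-A(\theta)\}$ be a nondegenerate exponential family. Here $\theta$ ranges over a compact interval $\Theta_0$ in the interior of the natural parameter set. Let $P_i=P_{f(X_i)}$ with $f$ valued in $\Theta_0$.

For a window of $m$ observations, let $\mathcal L(\theta)$ be the log-likelihood and $\widetilde\theta$ its maximizer over $\Theta_0$. Let $[\theta_t^-,\theta_t^+]$ be the confidence interval $\{\theta\in\Theta_0:\mathcal L(\widetilde\theta)-\mathcal L(\theta)\le t\}$. As the weak estimate we take

$$
\widetilde q=\frac13\sum_{t=1}^\infty2^{-t}\big(p_{\widetilde\theta}+p_{\theta_t^-}+p_{\theta_t^+}\big).
$$

THEOREM 5.1. *Use the parameters* (3.1). *For every $\theta\in\Theta_0$ and $2\le N\le n$, with $\Delta_N^{(2)}$ computed for $P=P_\theta$,*

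$$
\mathbf E\,\mathcal K^{r/2}(P_\theta,\widehat q)\le e^{\Delta_N^{(2)}/2}\,(Cr^2L_N/N)^{r/2}.
$$

*The constant $C$ depends neither on the family nor on $\Theta_0$.*

PROOF. By the change of measure in Corollary 4.4, we may suppose that $Y_1,\dots,Y_N$ follow $P_\theta$ and bound the $r$th moment. In view of (4.1) and (5.1), it suffices to show that $\|\mathcal K(P_\theta,\widetilde q)\|_r\le Cr^2/m$ for $m$ i.i.d. observations.

Let $\tau$ be the smallest integer $t\ge1$ with $\theta\in[\theta_t^-,\theta_t^+]$. Chernoff's bound gives $\mathbf P(\tau>t)\le2e^{-t}$; compare [18] and Theorem 2.2 of [3]. The first-order condition at $\widetilde\theta$ gives

$$
m\,\mathcal K(P_{\widetilde\theta},p_{\theta'})\le\mathcal L(\widetilde\theta)-\mathcal L(\theta'),\qquad\theta'\in\Theta_0 .
$$

Since $H^2\le\mathcal K$, the triangle inequality for $H$ and the convexity of $H^2$ yield $H^2(P_\theta,\widetilde q)\le2(\tau+2)/m$.

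Next, write $\theta=(1-s)\widetilde\theta+s\theta'$ with $s\in[0,1]$ and $\theta'\in\{\theta_\tau^-,\theta_\tau^+\}$. Then $p_\theta$ is proportional to $p_{\widetilde\theta}^{1-s}p_{\theta'}^s$. By Jensen's inequality, the integral of this product is at least $\exp\{-s\mathcal K(P_{\widetilde\theta},p_{\theta'})\}\ge e^{-\tau}$. Hence $p_\theta\le3(2e)^\tau\widetilde q$.

For probability densities with $p\le Vq$, one has $\mathcal K(P,q)\le3\max(1,\log V)H^2(P,Q)$; see, for example, Lemma 1 of [6]. Therefore $\mathcal K(P_\theta,\widetilde q)\le C\tau^2/m$, and $\|\tau^2\|_r\le Cr^2$. □

This is an analog of the "oracle" result of [3] without their condition (A2) on the Fisher information. We estimate the law by a mixture, and the arguments of $\mathcal K$ appear in the opposite order. Under (A2), the two orders are equivalent within the family.

5.2. *Classification.* Let $Y_i\in\{1,\dots,D\}$ with $D\ge2$. For a window of $m$ observations with class counts $S_c$, we use the smoothed nearest neighbor estimate $\widetilde q(c)=(1+S_c)/(m+D)$. We aggregate with $r=1$.

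THEOREM 5.2. *If $N\ge2$ and* (B1) *holds with $r=1$, then for arbitrary class probabilities,*

$$
\mathbf E\,\mathcal K(P,\widehat q)\le C(D+L_N)/N .
$$

PROOF. Take $j$ as in (5.1) and $m=n_j$. Let $\bar p$ be the average law in this window. Then $H^2(P,\bar p)\le1/m$. With $w_c=\max(\bar p_c,1/m)$,

$$
\mathbf E\frac1{1+S_c}=\int_0^1\mathbf E\,t^{S_c}\,dt\le\int_0^1e^{-(1-t)m\bar p_c}\,dt\le\frac1{mw_c}.
$$

Jensen's inequality and $\sum_cw_c\ge1$ give

$$
\mathbf E\,\mathcal K(P,\widetilde q_j)\le\log\Big\{\Big(1+\frac Dm\Big)\sum_c\frac{p_c^2}{w_c}\Big\}\le\frac Dm+\sum_c\frac{(p_c-w_c)^2}{w_c}.
$$

Since $\sqrt{p_c}\le\sqrt{\bar p_c}+m^{-1/2}\le2\sqrt{w_c}$, the last sum is at most

$$
9\sum_c(\sqrt{p_c}-\sqrt{w_c})^2\le18(1+D)/m .
$$

Corollary 4.5 completes the proof. □

We now derive rates for two classes, labeled $0$ and $1$. Let $f(y)=\mathbf P(Y=1\,|\,X=y)$. Suppose that the design in $\mathbb R^d$ satisfies

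$$
c_1((i-1)/n)^{1/d}\le|X_i-x|\le c_2(i/n)^{1/d},\qquad i\le n.
$$

For $0<\beta\le1$, let $\mathcal F_\beta$ be the set of functions $f$ with values in $[0,1]$ and $|f(y)-f(x)|\le|y-x|^\beta$ for all $y$.

COROLLARY 5.3. *For every $\beta\in(0,1]$, the estimate of Theorem* 5.2 *has risk $O(n^{-\beta/(\beta+d)}\log n)$, uniformly over $\mathcal F_\beta$. Conversely, suppose that an estimate has risk at most $n^{-a}$ at $f\equiv0$, where $a>\beta/(\beta+d)$. Then its maximal risk over $\mathcal F_\beta$ is at least $c\,n^{-\beta/(\beta+d)}\log n$ for large $n$. The constants depend only on $\beta,d,a,c_1,c_2$.*

PROOF. We have $H^2(P,P_i)\le2|X_i-x|^\beta$. So (B1) holds for some $N$ of order $n^{\beta/(\beta+d)}$, which proves the upper bound.

For the lower bound, take $f(y)=\frac12(\varrho-|y-x|)_+^\beta$ with $\varrho=n^{-1/(\beta+d)}$. Then $\sum_if(X_i)\le(1+c_1^{-d})/2$. Hence all responses are zero with probability bounded away from zero. On this event $\widehat q(1)\le n^{-a}$. Apply (4.2) with $\eta=\varrho^\beta/2$. □

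For known $\beta$, the proof of Theorem 5.2 gives the rate $n^{-\beta/(\beta+d)}$. Thus, when class probabilities may vanish, adaptation costs a full factor $\log n$, rather than the fractional power familiar from Lepski's problem.

REMARK 5.1. The fractional power returns if $f$ takes values in a fixed interval $[c,1-c]$ with $c>0$. Use the Bernoulli laws with parameter in this interval as the dictionary, with the uniform prior. Condition (B2) then holds for some $N$ of order $n^{2\beta/(2\beta+d)}(\log n)^{d/(2\beta+d)}$. Taking for $S$ an interval of length $1/N$ containing $f(x)$, we obtain from (4.1) the usual adaptive rate $(n^{-1}\log n)^{2\beta/(2\beta+d)}$.

5.3. *Prediction under unknown drift.* Let $\psi(a,y)\ge0$ be a loss on a convex set of actions. Suppose that $a\mapsto e^{-\eta\psi(a,y)}$ is concave for some $\eta>0$ and all $y$. This covers the bounded quadratic loss. Given actions $a_1,\dots,a_M$, apply the procedure to $q_j=e^{-\eta\psi(a_j,\cdot)}$ with the uniform prior. Let $\widehat a$ be the convex combination of the $a_j$ with the resulting weights.

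COROLLARY 5.4. *Suppose that* (B1) *holds and that $\min_jP\psi(a_j,\cdot)<\infty$. Then*

$$
\big\|\big(P\psi(\widehat a,\cdot)-\min_jP\psi(a_j,\cdot)\big)_+\big\|_r\le Cr\,\frac{\log(eMn/N)}{\eta N}.
$$

PROOF. Take for $\mu$ the average of $P,P_1,\dots,P_n$. The weights do not depend on this choice. The $q_j$ are densities in our sense, and

$$
\mathcal K(P,q_j)=P\log p+\eta P\psi(a_j,\cdot),
$$

where $P\log p$ is finite. Concavity gives $\eta\psi(\widehat a,\cdot)\le-\log\widehat q$. Apply (4.1). □

Han, Huang and Wang [8] measure drift through the risks or the regression functions, which is less demanding than (B1). The results are directly comparable when the last $N$ observations are i.i.d. In that case Corollary 5.4 gives constant one and the fast remainder together.

## APPENDIX: PROOF OF THEOREM 4.3

Put $\Lambda=\log(1/\pi(S))$ and

$$
\mathcal E(q)=(\mathcal K(P,q)-\kappa)_+,\qquad g_k=\int q_\theta^{(k-1)}\,\pi(d\theta).
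$$

The function $\mathcal E$ is convex. Since $g_1\ge\pi(S)\int q_\theta\,\pi_S(d\theta)$, we have $\mathcal E(g_1)\le\Lambda$. By construction, $\bar q_k\ge g_k/8$ and $g_{k+1}\ge\varepsilon_k\bar q_k$. So all $g_k$ and $\bar q_k$ are positive and have finite divergence.

Moreover, $\widehat q\ge8^{-K-1}g_1$, whence $\mathcal E(\widehat q)\le\Lambda+(K+1)\log8$. This proves the theorem for $N<3$.

Now let $N\ge3$. Let $k^*$ be the largest $k$ with $N_k\le N$, and write $\ell^*=\ell_{k^*}$. The definitions of $K$ and $k^*$ imply

$$
N<12\,m_{k^*},\qquad L_N/3\le\ell^*\le3L_N.\tag{A.1}
$$

Below we only consider $k\le k^*$, and we write $s=k^*-k$. Thus $\ell_k=\ell^*+s\ge s+1$ and $m_k=2^{-s}m_{k^*}$. The bias $\Delta$ of a block in shell $k$ satisfies

$$
\Delta\le r2^{-s}\ \text{ under (B1)},\qquad\Delta\le r\ell^*/\sqrt R\ \text{ under (B2)},\qquad\Delta\le r\ \text{ under (B3)}.
$$

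The first bound uses $N_k/N\le N_k/N_{k^*}\le2^{-s}$.

The inputs of every pilot step and every mixing step are independent of the block used in that step. We may therefore apply Theorems 4.1 and 4.2 conditionally on the inputs. In Theorem 4.1 we take $V=8^{\ell_k}$. Under (B2), all mixtures of the dictionary have ratios at most $R$, and in both theorems we replace $V$ by its minimum with $R$.

*Step* 1: *the exceptional events.* Put $\alpha_s=8^{-s-1}$. We claim that in every mixing step of shell $k$,

$$
\mathbf P(\Omega\,|\,\text{inputs})\le e^{-5r(s+1)}\le\alpha_s^{2r}.\tag{A.2}
$$

We use Theorem 4.1(ii) with the following choices of $\lambda$, all of which are at most $1/2$.

- Under (B1), take $\lambda=(s+1)/(3\ell_k)$. Then $V^\lambda=2^{s+1}$, $(1+V^\lambda)\Delta\le3r$ and $\lambda\mathfrak z_k=8r(s+1)$.
- Under (B2), take $\lambda=1/2$. Then $(1+V^\lambda)\Delta\le2r\ell_k$ and $\lambda\mathfrak z_k=12r\ell_k$.
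- Under (B3), take $\lambda=\log_2(\ell_k+1)/(3\ell_k)$. Then $V^\lambda=\ell_k+1$, $(1+V^\lambda)\Delta\le3r\ell_k$ and $\lambda\mathfrak z_k=8r\ell_k$.

In each case (A.2) follows.

*Step* 2: *the remainders.* Under (B1) and (B3) we have $B\Delta\le rB$. Under (B2),

$$
B\Delta\le\max(1,\log R)\,R^{-1/2}\,r\ell^*\le r\ell^* .
$$

Also, $B\le\ell_k\log8$ in a mixing step and $B\le\Lambda+\log8$ in a pilot step. For both choices of the critical values, $r\ell_k\le\mathfrak z_k\le(1+s)^2\mathfrak z_{k^*}$. Finally, $(1+s)^22^s\le5\cdot3^s$. Hence there is an absolute constant $C_0\ge1$ such that, with

$$
U=C_0\,(r\Lambda+\mathfrak z_{k^*})/m_{k^*},
$$

the remainders in shell $k$ satisfy $\|Z\|_{2r}\le3^sU$ and $\|W\|_r\le3^sU$.

Consider a mixing step $q=T(a,b)$ in shell $k$. We always have $\mathcal E(q)\le\mathcal E(b)+Z$. Therefore

$$
\|\mathcal E(q)\|_r\le\|\mathcal E(b)\|_r+3^sU.\tag{A.3}
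$$

Using Theorem 4.1(ii) outside $\Omega$, we also get

$$
\mathcal E(q)\le\mathcal E(a)+\varepsilon_k\mathcal E(b)+\mathbf 1_\Omega\,(\mathcal E(b)+Z).
$$

Here $\varepsilon_k\le\alpha_s$. By (A.2), $\|\mathbf 1_\Omega\mathcal E(b)\|_r\le\alpha_s\|\mathcal E(b)\|_r$. By (A.2) and the Cauchy–Schwarz inequality, $\|\mathbf 1_\Omega Z\|_r\le\alpha_s\|Z\|_{2r}$. Thus

$$
\|\mathcal E(q)\|_r\le\|\mathcal E(a)\|_r+2\alpha_s\big(\|\mathcal E(b)\|_r+3^sU\big).\tag{A.4}
$$

*Step* 3: *the outward sweep.* Define

$$
x_k=\|\mathcal E(\bar q_k)\|_r,\qquad y_k=\sup_{\theta\in S}\|\mathcal E(q^{(k)}_\theta)\|_r,\qquad G_k=\|\mathcal E(g_k)\|_r .
$$

Theorem 4.2, the bounds (A.3) and (A.4), convexity and Minkowski's inequality give

$$
x_k\le y_{k-1}+\tfrac18G_k+3^sU,\qquad G_{k+1}\le x_k+3^sU,\qquad y_k\le y_{k-1}+2\alpha_s(x_k+3^sU).
$$

The initial values satisfy $y_0=0$ and $G_1\le\Lambda\le3^{k^*}U$. We show by induction that

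$$
x_k\le9\cdot3^sU,\qquad k\le k^*.\tag{A.5}
$$

Suppose that this holds for all smaller indices. Then $G_k\le10\cdot3^{s+1}U$ and

$$
y_{k-1}\le\sum_{s'\ge0}2\cdot8^{-s'-1}\cdot10\cdot3^{s'}U=4U.\tag{A.6}
$$

Consequently $x_k\le(4+\frac{30}8+1)3^sU\le9\cdot3^sU$, which proves (A.5).

*Step* 4: *the inward sweep.* The estimate $\widehat q_{k^*+1}$ depends on the distant observations and may be arbitrarily poor. However, it is independent of the block $I''_{k^*}$, and so is $\bar q_{k^*}$. Hence (A.3) and (A.5) give $\|\mathcal E(\widehat q_{k^*})\|_r\le10U$.

For $k=k^*-1,\dots,1$ we apply (A.4) with $a=\widehat q_{k+1}$ and $b=\bar q_k$. By (A.5), the increments add up to at most the sum in (A.6). Therefore

$$
\|\mathcal E(\widehat q)\|_r\le14U .
$$

By (A.1), we have $1/m_{k^*}\le12/N$. Also, $\mathfrak z_{k^*}\le CrL_N$ in part (i), and $\mathfrak z_{k^*}\le CrL_N^2/\log(eL_N)$ in part (ii). This completes the proof. □
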